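# Exactly Discrimination-free Pricing from Privatized Attributes: The Optimal Sampling Rate in Finite Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrimination-free insurance price does not change when the dependence between the rating factors and a sensitive attribute changes. The premium actually charged is computed from data, and its distribution does change. We ask whether this influence can be removed exactly when the attribute is seen only through randomized response. We assume finitely many rating cells, groups and claim values, with probabilities bounded away from zero.

A procedure that reads a bounded number of records cannot remove it unless its output law ignores the claims. A procedure that chooses when to stop can. It turns privatized records into $m$ records that are exactly independent draws from the discrimination-free portfolio, so any model trained on them has a law unaffected by proxies. The least expected number of records needed is $(R+o(1))m$, where $R$ is a supremum of ratios of Kullback–Leibler divergences. One procedure attains this at every interior portfolio simultaneously. If exact invariance is kept but a vanishing error in the target law is allowed, the rate comes arbitrarily close to a ratio of Fisher informations, which is a lower bound even without invariance. The results extend to an unknown noise rate when there is one anchor cell. They follow from a general theorem that gives the optimal amortized cost of a Bernoulli factory for smooth maps between compact families of positive laws on finite sets.

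## 1 Introduction

Regulators who forbid pricing on a sensitive attribute are also concerned with its proxies. Lindholm et al. (2022) proposed the discrimination-free price, which averages the group-specific expected claims with weights that do not depend on the rating factors. Lindholm et al. (2024) expressed the absence of proxy discrimination as an invariance: two portfolios that differ only in the dependence between the rating factors and the attribute must receive the same prices.

Zhang et al. (2025) showed how to estimate this price when a trusted third party (TTP) holds only a randomized-response version of the attribute. They fit one model per group with a corrected loss and bound the resulting risk. The quantity they estimate has the invariance, but the fitted tariff does not. Its bias and variance in a cell depend on how the groups are represented there. For a misspecified model its limit does too: with constant scores and squared loss, group $d$ is assigned $\mathbb E[Y\mid D=d]$.

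This paper requires the invariance of the fitted tariff itself, in law and with no error term. The TTP reads privatized records and returns a synthetic portfolio, on which the insurer may train any model with any loss. The question is how many real records each synthetic record costs. For finite models with probabilities bounded away from zero, the contributions are as follows.

1. Exact invariance is impossible for useful procedures with a bounded sample size, even with the true attribute (Theorem 4.1).
2. With a data-dependent sample size, the discrimination-free portfolio can be sampled exactly. We determine the optimal asymptotic cost, including its constant, for a known noise rate (Theorem 4.3) and for an unknown rate with an anchor cell (Theorem 4.6).
3. A single premium can be exactly invariant, exactly unbiased and arbitrarily close to asymptotically efficient (Corollary 4.4).

The main result is Theorem 4.2, which underlies items 2 and 3 and is not specific to insurance.

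## 2 Background and Related Work

### 2.1 Fairness with Privatized Attributes

Mozannar et al. (2020) learn approximately fair classifiers from randomized attributes, and Zhang et al. (2025) adapt their correction to pricing. Resampling to remove an unwanted dependence goes back at least to Kamiran & Calders (2012), who use the true attribute. None of these works gives an exact statement about the law of the trained model.

Our contrast between bounded and sequential sampling has a classical model. Dantzig (1940) showed that no nontrivial fixed-sample test of a normal mean has power free of the variance. Stein (1945) obtained one in two stages.

### 2.2 Exact Simulation and Comparison of Experiments

A Bernoulli factory turns coins of unknown bias $\theta$ into a coin of bias $F(\theta)$. Keane & O'Brien (1994) characterized existence. Nacu & Peres (2005) and Holtz et al. (2011) related running time to smoothness through Bernstein polynomials, and Lemma A.1 is a weighted variant of their approach. Morina et al. (2022) treat larger alphabets. Dughmi et al. (2017) used factories to make an economic guarantee, incentive compatibility, exact.

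On optimal cost, Huber (2016) solved the linear case up to a constant factor. Mendo (2019) gave a Cramér–Rao lower bound and matched its order for certain power series. Elias (1972) found the optimal amortized rate for extracting fair bits without auxiliary randomness.

For a fixed sample size and finitely many states, exact conversion of experiments is governed by Rényi-type divergences (Mu et al., 2021; Farooq et al., 2024). For two states and a Brownian signal, Morris & Strack (2019) express sequential cost through log-likelihood ratios. Approximate conversion at the Fisher rate belongs to the local theory of Le Cam (1986).

Our lower bounds use the argument of Wald (1945). Completing a fast approximate sampler by a rare correction is a standard device (Devroye, 1986). The new step is to make that correction cheaply when the parameter is unknown and ranges over a continuum. To our knowledge, Wald's bound was not known to be attainable in this setting.

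## 3 Preliminaries & Problem Formulation

The rating cell $X$, the sensitive attribute $D\in\{1,\dots,K\}$ and the claim $Y\in[0,1]$ each take finitely many values, and at least two. A bounded continuous claim can be rounded at random to a grid without changing its conditional mean. A *portfolio* is a law
$$P(x,d,y)=G(x,d)\,\nu(y\mid x,d).$$
Write $p(x)=\sum_dG(x,d)$, $e(d\mid x)=G(x,d)/p(x)$ and $\mu(x,d)=\mathbb E[Y\mid x,d]$. The reference law $P^*$ is either fixed or the marginal law of $D$.

**Definition 3.1.** Discrimination-free portfolio and price:
$$Q_P(x,y)=p(x)\sum_dP^*(d)\,\nu(y\mid x,d),\qquad h^*(x)=\sum_dP^*(d)\,\mu(x,d).$$
Thus $h^*$ is the ordinary regression function under $Q_P$.

**Definition 3.2.** Randomized response: for $0<\epsilon\le\infty$, the report $S$ equals $D$ with probability $\pi=e^\epsilon/(K-1+e^\epsilon)$, and equals each other value with probability $\bar\pi=(1-\pi)/(K-1)$. With $\kappa=\pi-\bar\pi$, an observed record $(X,S,Y)$ has law
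$$\theta_P(x,s,y)=\kappa P(x,s,y)+\bar\pi P(x,y).\tag{1}$$
The case $\epsilon=\infty$ means $S=D$.

**Definition 3.3.** Exactly proxy-free procedure: a *procedure*, or *sampler*, reads independent records, may use its own randomness, and stops after an almost surely finite number $N$ of records. It is *exactly proxy-free* on a class $\mathcal P$ if its output has the same law under any two portfolios in $\mathcal P$ with the same $\nu$ and the same two margins of $G$. The number $N$ is not part of the output.

The general problem is as follows. Let $\Delta_k\subset\mathbb R^k$ be the laws on $k+1$ letters, with the first $k$ probabilities as coordinates. Put $\Sigma(\theta)=\operatorname{diag}(\theta)-\theta\theta^\top$. The Fisher information form is $I_\theta(v)=v^\top\Sigma(\theta)^{-1}v$.

**Definition 3.4.** Conversion problem: let $M$ be a $C^\infty$ embedded submanifold of $\operatorname{int}\Delta_k$ of positive dimension, possibly an open subset. Let $F:M\to\operatorname{int}\Delta_\ell$ be $C^\infty$. Let $\Theta\subset M$ be compact, with interior $\Theta^\circ$ relative to $M$. A sampler reads letters of unknown law $\theta\in\Theta$ and outputs $m$ letters. Their joint law $\mathcal L_\theta$ should be $F(\theta)^{\otimes m}$. Define
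$$R_0(\theta)=\max_{0\ne v\in T_\theta M}\frac{I_{F(\theta)}(F'(\theta)v)}{I_\theta(v)},$$
and, for $0<\gamma\le\infty$,
$$R_\gamma(\theta)=\max\left\{R_0(\theta),\ \sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{\min\{\mathrm{KL}(F(\theta)\|F(\theta')),\gamma\}}{\mathrm{KL}(\theta\|\theta')}\right\}.\tag{2}$$
For $\theta\in\Theta^\circ$ the first entry in (2) is redundant, as one sees by letting $\theta'\to\theta$.

## 4 Exactly Discrimination-free Pricing

### 4.1 Pricing under True Sensitive Attributes

The first obstacle is present even without privacy.

**Theorem 4.1.** *Let $0<\epsilon\le\infty$, and let $\mathcal P$ contain a nonempty open set of portfolios. If a procedure reads a bounded number of records and is exactly proxy-free on $\mathcal P$, then its output law does not depend on $\nu$.*

With true attributes, optional stopping removes this obstacle easily. Take $X$ from one record and draw $D$ from $P^*$. Then wait for a new record with these values and copy its claim. The result has law $Q_P$.

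Under randomized response this method fails. The TTP cannot recognize the record it is waiting for, and $\nu(\cdot\mid x,d)$ is a combination of observable laws with unknown coefficients of both signs.

### 4.2 Pricing under Privatized Attributes with Known Noise Rate

The *type* of a word is its empirical distribution. Let $J_m$ be the law that picks a type uniformly and then a word of length $m$ uniformly within that type.

**Theorem 4.2.** *Consider a conversion problem as in Definition 3.4.*

*(a) Let $0<\gamma\le\infty$, $\delta>0$ and $\beta\ge1$. For all sufficiently large $m$ there is one sampler such that, for every $\theta\in\Theta$,*
$$\mathcal L_\theta=(1-e^{-\gamma m})F(\theta)^{\otimes m}+e^{-\gamma m}J_m,\qquad \mathbb E_\theta N\le(R_\gamma(\theta)+\delta)m.\tag{3}$$
*Moreover $\mathbb E_\theta N^\beta\le Cm^\beta$, with $C$ independent of $m$ and $\theta$. For $\gamma=\infty$ the output law is exactly $F(\theta)^{\otimes m}$.*

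*(b) Let $\theta\in\Theta^\circ$. Every sampler that is exact on $\Theta$ has $\mathbb E_\theta N\ge mR_\infty(\theta)$. If a sequence of samplers has total variation error at most $e^{-\gamma m}$ on $\Theta$, with $0<\gamma<\infty$, then $\liminf\mathbb E_\theta N/m\ge R_\gamma(\theta)$. If the error only tends to zero uniformly on $\Theta$, then $\liminf\mathbb E_\theta N/m\ge R_0(\theta)$.*

*(c) Each $R_\gamma$ is finite and continuous on $\Theta$, and $R_\gamma\to R_0$ uniformly as $\gamma\downarrow0$.*

The sampler is given in Appendix A. Its first stage perturbs a plug-in estimate, and stays below the target probability for every output and every parameter. This is the step that requires the ratios in (2). Its second stage supplies exactly the missing probability.

For pricing, take $F(\theta_P)=Q_P$ and $\Theta=\{\theta_P:P\in\mathcal P\}$.

**Theorem 4.3.** *Let $\mathcal P$ be a compact set of portfolios with all probabilities positive, and let $\epsilon$ be known. There are samplers whose output is exactly $Q_P^{\otimes m}$ for every $m$ and every $P\in\mathcal P$, and which satisfy, at every interior $P$,*
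$$\frac{\mathbb E_PN}{m}\longrightarrow R_\infty(P)=\sup_{P'\in\mathcal P\setminus\{P\}}\frac{\mathrm{KL}(Q_P\|Q_{P'})}{\mathrm{KL}(\theta_P\|\theta_{P'})}.$$
*No exact sampler has $\mathbb E_PN<mR_\infty(P)$ at any such $P$. Any learning algorithm applied to the output alone is exactly proxy-free.*

**Remark.** For finite $\gamma$, the law in (3) still depends on $P$ only through $Q_P$. It is therefore still exactly proxy-free, and its rate can be brought arbitrarily close to $R_0(P)$. By part (b), even approximate samplers with no invariance need rate $R_0(P)$. Exact invariance thus has no first-order cost. All these samplers only post-process the reports $S$, so they retain the privacy guarantee.

For a single premium, fix $P^*$ and a cell $x$. Put $\rho_d=P^*(d)/e(d\mid x)$ and
$$V_x(P)=\frac1{p(x)}\,\mathbb E\left[\Big(\sum_d\rho_d\,(Y-\mu(x,d))\,\frac{\mathbf 1\{S=d\}-\bar\pi}{\kappa}\Big)^2\,\middle|\,X=x\right].$$
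This is the asymptotic variance of the maximum likelihood estimator of $h^*(x)$ from privatized records, and hence the usual efficiency bound.

**Corollary 4.4.** *In the setting of Theorem 4.3 with fixed $P^*$, let $\delta>0$. For all large $m$ there is an exactly unbiased estimator $\hat h$ of $h^*(x)$ whose law depends on $P$ only through $h^*(x)$, such that $\operatorname{Var}\hat h=O(1/m)$ and*
$$\mathbb E_PN\cdot\operatorname{Var}_P\hat h\le V_x(P)+\delta\qquad\text{for all }P\in\mathcal P.$$

With a hard cap on the number of records, Theorem 4.1 forces some error. That error can be made very small at essentially the same rate.

**Corollary 4.5.** *In the setting of Theorem 4.3, let $\delta>0$ and $\beta\ge1$. There are samplers that read at most $(\max_{\mathcal P}R_0+\delta)m$ records and whose output is within $O(m^{-\beta})$ of $Q_P^{\otimes m}$ in total variation, uniformly on $\mathcal P$.*

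### 4.3 Pricing under Privatized Attributes with Unknown Noise Rate

Following Zhang et al. (2025), we identify $\pi$ through an anchor. Call a portfolio *anchored* if exactly one cell $x_0$ contains a single group $d_0$, every other cell contains all groups, and $\nu$ is positive. Neither $x_0$ nor $d_0$ need be known. The claims of the absent groups in $x_0$ are not identified, so by convention we set $\nu(\cdot\mid x_0,d)=\nu(\cdot\mid x_0,d_0)$.

**Theorem 4.6.** *Let $(P,\pi)$ range over a compact set of pairs with $P$ anchored and $1/K<\pi<1$. Then sampling $Q_P$ from the observed records is a conversion problem, and Theorem 4.2 applies. In particular, $Q_P^{\otimes m}$ can be sampled exactly. At relative interior points the optimal rate is $R_\infty$, with the supremum now taken over pairs $(P',\pi')$.*

**Remark.** Not knowing the noise rate affects only the number of records read. It leaves no error in the output law.

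## 5 Examples & Results

### 5.1 Dependence on Privacy and Proxy Strength

**Proposition 5.1.** *In Theorem 4.3, let $P^*$ be fixed and suppose $\nu\ge\lambda$ throughout $\mathcal P$. For interior $P$, put $\rho_{\max}=\max_{x,d}P^*(d)/e(d\mid x)$. Then*
$$R_\infty(P)\le\frac{16\rho_{\max}^2}{\kappa^2\lambda}.$$
*If $K=2$, then for every cell $x$,*
$$R_0(P)\ge\frac{\mathbb E\big[\big(\rho_1(Y-\mu(x,1))-\rho_2(Y-\mu(x,2))\big)^2\mid X=x\big]}{\sinh^2(\epsilon/2)}.$$

The upper bound does not involve the number of rating cells. For two groups, both rates have order $\epsilon^{-2}$ as $\epsilon\to0$, unless the numerator vanishes in every cell.

### 5.2 The Two Rates Can Differ

Consider undoing randomized response on a single bit whose mean lies in $[\lambda,1-\lambda]$. At mean $1/2$,
$$R_0=\frac1{\kappa^2},\qquad R_\infty=\sup_{0<a\le1-2\lambda}\frac{\log(1-a^2)}{\log(1-\kappa^2a^2)}=\frac{\log(4\lambda(1-\lambda))}{\log(1-\kappa^2(1-2\lambda)^2)}.$$
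The ratio increases with $a$ because the ratios of its power series coefficients increase. For $\epsilon=1$ we get $R_0\approx4.68$. The exact rate is about $6.95$ for $\lambda=0.1$ and $14.07$ for $\lambda=0.01$, and it diverges as $\lambda\to0$. So the Cramér–Rao bound for Bernoulli factories is not attainable in general, even after amortization.

## 6 Discussion & Conclusion

In finite models, both privacy noise and proxy dependence can be removed exactly from the training data, at a cost given by (2). The guarantee then passes to every downstream model, whether or not it is correctly specified.

The results have several limits. The rates are asymptotic in $m$, and we have not quantified how the required $m$ grows with the alphabets. We count records and not computation: a sampler may evaluate known real functions exactly. The TTP must withhold $N$, whose law does depend on the proxies. Continuous rating factors and continuous attributes are not covered.

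## A Deferred Algorithm

Write $\mathrm{Mult}_n(t;\theta)$ for the probability that $n$ letters of law $\theta$ have type $t$. Let $\mathsf B_nf(\theta)=\sum_t\mathrm{Mult}_n(t;\theta)f(t)$ be the Bernstein operator, and let $\varphi_\Omega$ be the $N(0,\Omega)$ density.

We first extend $F$ off $M$. Near $\Theta$, compose $F$ with the tubular retraction onto $M$ along the $I_\theta$-orthogonal complements of the tangent spaces. Then blend it with a constant, using a smooth cutoff. The result, still called $F$, is smooth on $\mathbb R^k$, has bounded derivatives, and takes values in a compact subset of $\operatorname{int}\Delta_\ell$. For $\theta\in\Theta$, the derivative $F'(\theta)$ vanishes on the normal space. So the maximum defining $R_0(\theta)$ may now be taken over all nonzero $v\in\mathbb R^k$.

**Lemma A.1.** *Let $\beta\ge1$, let $q>2\beta$ be an integer, and let $L\ge1$. Suppose $a:\Delta_k\to(0,1/2]$ is $C^q$ with $|\partial^\alpha a|\le L^{|\alpha|}a$ for $|\alpha|\le q$. Then a coin of bias $a(\theta)$ can be sampled exactly for all $\theta\in\Delta_k$, with $(\mathbb E_\theta N^\beta)^{1/\beta}\le CL^2$. The constant depends only on $k,q,\beta$.*

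In particular, one letter of law $F(\theta)$ can be sampled at a cost with bounded $\beta$-th moment. Propose a uniform letter $i$, accept it with probability $F_i(\theta)/2$, and repeat until acceptance. We call this the *slow sampler*.

**Lemma A.2.** *Fix $0<\gamma\le\infty$ and $\delta>0$. There are an open set $O\supset\Theta$ with compact closure in $\operatorname{int}\Delta_k$, finitely many open sets $O_j\subset O$ covering $\Theta$, and constants $r_j>0$, $c>0$ and $\gamma'$ with the following properties. We have $\gamma'>\gamma$ if $\gamma<\infty$, and $\gamma'=\infty$ otherwise. On $\Theta\cap O_j$ we have $r_j\le R_\gamma+\delta$. For $t\in O_j$ and $\theta\in O$,*
$$r_j\,\mathrm{KL}(t\|\theta)-\min\{\mathrm{KL}(F(t)\|F(\theta)),\gamma'\}\ge c|t-\theta|^2.\tag{4}$$
*Finally, the matrix*
$$\Omega_j(t)=\Sigma(F(t))-r_j^{-1}F'(t)\Sigma(t)F'(t)^\top$$
*is uniformly positive definite on $O_j$.*

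Choose smooth $\chi_j\ge0$ with compact support in $O_j$ and $\sum_j\chi_j\le1$, with equality near $\Theta$. Choose a smooth $\zeta:\mathbb R^\ell\to[0,1]$ supported in the unit ball, with $\zeta(0)=1$. A small $\eta\in(0,1)$ and a constant $C_1$ are fixed in the proof. Put $n_j=\lceil r_jm\rceil$, $s=\lceil\sqrt m\rceil$ and $\omega=e^{-\gamma m}$. Here and in B.4, $y$ denotes the type of an output word. Define
$$\mathsf K_j(y\mid t)=(1-\eta)\,m^{-\ell/2}\varphi_{\Omega_j(t)}(u)\,\zeta(\eta u),\qquad u=\sqrt m\,(y-F(t)).$$
The sum over $y$ is a Riemann sum bounded by $1-\eta+o(1)$, uniformly in $t\in O_j$. So it is at most one for large $m$.

**Algorithm 1.**

*Stage 1.*

1. Read $\lceil\delta m\rceil$ letters, of type $t_0$. Select $j$ with probability $\chi_j(t_0)$.
2. Read $n_j$ new letters, of type $t$. If $t\in O_j$, select $y$ with probability $\mathsf K_j(y\mid t)$.
3. If no $j$ or no $y$ was selected, go to Stage 2.

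*Stage 2.* Repeat the following trial, with new letters, until a type is accepted. Toss a fair coin.

- On heads, draw $m$ letters with the slow sampler. Pick an ordered pair of distinct output letters uniformly, and move $s$ counts from the second to the first. Reject if this is impossible. Otherwise accept the resulting type $y$ with probability $a_y(\theta)$.
- On tails, draw a uniform type $y$ and accept it with probability $a'_y(\theta)$.

*Output.* Return a uniformly random word of the selected type.

The functions $a_y$ and $a'_y$ are defined in (11). Their coins come from Lemma A.1.

## B Deferred Proofs

### B.1 Theorem 4.1 Proof

Fix an output event, and let $f(G,\nu)$ be its probability. Since $N$ is bounded, $f$ is a polynomial in the products $G(x,d)\nu(y\mid x,d)$.

Let $Z$ be a table with zero margins. By invariance, the derivative of $f$ in the direction $Z$ vanishes on an open set, and hence identically. Thus $f(G+Z,\nu)=f(G,\nu)$, even when $G+Z$ has negative entries.

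Given $G$ and $(x,d)$, choose $Z$ supported on a $2\times2$ subtable so that $(G+Z)(x,d)=0$. Then $f(G+Z,\nu)$ does not involve $\nu(\cdot\mid x,d)$, so neither does $f(G,\nu)$. This holds for every $(x,d)$. ∎

### B.2 Lemma A.1 Proof

Put $\|f\|_i=\max_{|\alpha|=i}\sup_{\Delta_k}|\partial^\alpha f|/(L^ia)$. The hypothesis gives $a(t)\le a(\theta)e^{CL|t-\theta|}$. The type of $n$ letters is sub-Gaussian about $\theta$ at scale $n^{-1/2}$. Hence, for $n\ge\max(L^2,2q)$ and $0<\tau\le1$,
$$\|\mathsf B_nf-f\|_0\le\frac{CL^2}n\|f\|_2,\qquad\|\mathsf B_nf\|_q\le C\|f\|_q,\qquad\|f\|_2\le C\big(\tau^{-2}\|f\|_0+\tau^{q-2}\|f\|_q\big).\tag{5}$$

The first inequality is Taylor's formula, whose linear term has mean zero. For the second, $\partial^\alpha\mathsf B_nf$ with $|\alpha|=q$ equals $n!/(n-q)!$ times the expected $\alpha$-th finite difference of $f$. The difference has step $1/n$ and is taken at $1/n$ times the count vector of $n-q$ letters. It equals $n^{-q}$ times an average of $\partial^\alpha f$ over points within $C/n$ of that point. The third is the standard interpolation inequality on the simplex $(1-\tau/L)\theta+(\tau/L)\Delta_k$, where $a$ varies by a bounded factor.

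For a small $\sigma>0$, define $f_0=a$ and $f_{i+1}$ by
$$f_i=(1-\sigma)\mathsf B_{n_i}f_i+\sigma f_{i+1}.$$
By (5), $\|f_i\|_q\le\Lambda^i$, where $\Lambda=C_2/\sigma$ and $C_2\ge1$ does not depend on $\sigma$. Take
$$n_i=\lceil C_3\sigma^{-1}L^2\,2^i\Lambda^{2i/q}\rceil.$$

We claim that $\|f_i-a\|_0\le1-2^{-i}$. If this holds for $i$, then (5) with $\tau=\Lambda^{-i/q}$ gives $\|f_i\|_2\le C\Lambda^{2i/q}$. Therefore
$$\|f_{i+1}-f_i\|_0\le\sigma^{-1}\|f_i-\mathsf B_{n_i}f_i\|_0\le2^{-i-1}$$
for large $C_3$, which completes the induction.

It follows that $0\le f_i\le2a\le1$ and $a=\sum_i(1-\sigma)\sigma^i\,\mathsf B_{n_i}f_i$. So draw $i$ with probability $(1-\sigma)\sigma^i$, read $n_i$ letters of type $t$, and output 1 with probability $f_i(t)$. Since $2\beta<q$, we can fix $\sigma$ with $\sigma2^\beta\Lambda^{2\beta/q}\le1/2$. Then $\mathbb EN^\beta\le CL^{2\beta}$. ∎

### B.3 Lemma A.2 and Theorem 4.2(c) Proof

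Suppose $t_n\to\theta_0\in\Theta$, $\operatorname{dist}(\theta_n,\Theta)\to0$, $\theta_n\ne t_n$ and $\gamma_n\to\gamma\in[0,\infty]$. Then
$$\limsup_n\frac{\min\{\mathrm{KL}(F(t_n)\|F(\theta_n)),\gamma_n\}}{\mathrm{KL}(t_n\|\theta_n)}\le R_\gamma(\theta_0).\tag{6}$$
To see this, pass to a subsequence with $\theta_n\to\theta'\in\Theta$. If $\theta'\ne\theta_0$, use continuity. If $\theta'=\theta_0$, second-order expansions of both divergences bound the limit by $R_0(\theta_0)$.

The rates are finite, because $\mathrm{KL}(F(t)\|F(\theta))\le C|t-\theta|^2\le C'\,\mathrm{KL}(t\|\theta)$. The function $R_0$ is a largest eigenvalue, so it is continuous. Formula (2) makes $R_\gamma$ lower semicontinuous, and (6) makes it upper semicontinuous. Compactness and (6) with $\gamma_n\to0$ give the uniform convergence. This proves Theorem 4.2(c).

Now fix $\theta_0\in\Theta$. By (6), the ratio with cap $\gamma'$ is at most $R_\gamma(\theta_0)+\delta/4$ when $t$ is near $\theta_0$, $\theta$ is near $\Theta$ and $\gamma'$ is near $\gamma$. Take $r=R_\gamma(\theta_0)+\delta/2$. Pinsker's inequality gives (4), and continuity gives $r\le R_\gamma+\delta$ near $\theta_0$. Choose a finite subcover, intersect the corresponding neighborhoods of $\Theta$ to get $O$, and take the smallest $\gamma'$.

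Letting $\theta\to t$ in (4) shows that $\Sigma(F(t))^{-1/2}F'(t)\Sigma(t)^{1/2}$ has squared operator norm at most $r_j-c'$, for some $c'>0$. The same bound for its transpose gives the statement about $\Omega_j$. ∎

### B.4 Theorem 4.2(a) Proof

Fix an integer $q>2\beta$. Constants $c,C$ may depend on everything fixed so far, including $\delta$, but **not on $\eta$, $m$, $y$ or $\theta$**. Constants $C_\eta$ may also depend on $\eta$. Limits are taken as $m\to\infty$ with $\eta$ fixed. Write
$$\partial_m^\alpha=m^{-|\alpha|/2}\partial_\theta^\alpha,\qquad z=\sqrt m\,(y-F(\theta)).$$

The target law of the type is
$$T_\theta(y)=(1-\omega)\,\mathrm{Mult}_m(y;F(\theta))+\omega J(y),$$
where $J$ is uniform on types. Put $b_j=\mathsf B_{\lceil\delta m\rceil}\chi_j$. These functions converge uniformly to $\chi_j$ and have bounded derivatives. Stage 1 selects $y$ with probability $U_y(\theta)T_\theta(y)$, where
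$$U_y(\theta)=\sum_jb_j(\theta)\sum_{t\in O_j}g_{j,t,y}(\theta),\qquad g_{j,t,y}(\theta)=\frac{\mathrm{Mult}_{n_j}(t;\theta)\,\mathsf K_j(y\mid t)}{T_\theta(y)}.$$

**Step 1: a bound valid for all outputs.** Let $\theta\in O$, $t\in O_j$ and $v=\sqrt m\,(t-\theta)$. We may assume $|u|\le1/\eta$, since otherwise $g_{j,t,y}=0$. Then $|z|\le1/\eta+C|v|$, and both $t$ and $y$ lie in fixed compact subsets of the open simplices.

Stirling's formula and $J(y)\ge(m+1)^{-\ell}$ give, for large $m$,
$$\mathrm{Mult}_{n_j}(t;\theta)\le Cm^{-k/2}e^{-mr_j\mathrm{KL}(t\|\theta)},\qquad T_\theta(y)\ge cm^{-\ell/2}e^{-m\min\{\mathrm{KL}(y\|F(\theta)),\gamma'\}}.$$
The gradient of $\mathrm{KL}(\cdot\|F(\theta))$ is bounded by a constant times the distance to $F(\theta)$. Hence
$$m\,\mathrm{KL}(y\|F(\theta))\le m\,\mathrm{KL}(F(t)\|F(\theta))+C_\eta(1+|v|).$$
Combining these bounds with (4) gives $g_{j,t,y}\le C_\eta m^{-k/2}e^{-c|v|^2}$.

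The logarithms of $\mathrm{Mult}_{n_j}(t;\theta)$ and $\mathrm{Mult}_m(y;F(\theta))$ have scaled first derivatives $O(|v|)$ and $O(|z|)$. Their higher scaled derivatives are $O(1)$. Since $\omega J$ does not depend on $\theta$, it follows that $|\partial_m^\alpha g|\le C_\eta(1+|v|)^{|\alpha|}g$. After decreasing $c$,
$$|\partial_m^\alpha g_{j,t,y}(\theta)|\le C_\eta m^{-k/2}e^{-c|v|^2},\qquad|\alpha|\le q+1.\tag{7}$$
As $t$ varies, $v$ runs over a lattice with spacing of order $m^{-1/2}$. Summing (7) gives $|\partial_m^\alpha U_y|\le C_\eta$ on $O$, for $|\alpha|\le q+1$.

**Step 2: the limit.** Let $V\sim N(0,\Sigma(\theta)/r_j)$ and $W\sim N(0,\Omega_j(\theta))$ be independent. Then $Z=F'(\theta)V+W$ has covariance $\Sigma(F(\theta))$. Put $\psi_j(\theta,z)=\mathbb E[\zeta(\eta W)\mid Z=z]$. Gaussian conditioning gives
$$\psi_j(\theta,z)=\mathbb E\,\zeta\big(\eta[B_j(\theta)z+\Gamma_j(\theta)\xi]\big).\tag{8}$$
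Here $B_j=\Omega_j\Sigma(F)^{-1}$ is uniformly invertible, $\xi$ is standard normal in $\mathbb R^{k+\ell}$, and $\Gamma_j\xi$ represents $W-B_jZ$. Both matrices are smooth in $\theta$.

We claim that, uniformly in $y$ and in $\theta\in\operatorname{supp}\chi_j$,
$$\sum_{t\in O_j}g_{j,t,y}(\theta)=(1-\eta)\psi_j(\theta,z)+o(1).$$

For large $|z|$ both the sum and $\psi_j$ are uniformly small. For the sum, use (7) and $|v|\ge(|z|-1/\eta)/C$. For $\psi_j$, use (8).

For bounded $z$, the bound (7) lets us restrict to bounded $v$. There we have $t\in O_j$ for large $m$ and $u=z-F'(\theta)v+o(1)$. The local limit theorem gives
$$\mathrm{Mult}_{n_j}(t;\theta)\sim(\sqrt m/n_j)^k\varphi_{\Sigma(\theta)/r_j}(v),\qquad T_\theta(y)\sim m^{-\ell/2}\varphi_{\Sigma(F(\theta))}(z).$$
The sum is therefore a Riemann sum for $(1-\eta)\psi_j(\theta,z)$. This proves the claim.

Consequently $U_y-\bar U_y\to0$ uniformly in $y$ and $\theta\in O$, where
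$$\bar U_y(\theta)=(1-\eta)\sum_j\chi_j(\theta)\,\psi_j(\theta,z).$$

**Step 3: the missing fraction.** The vector $B_j(\theta)z$ is $\sqrt m$ times a function of $\theta$ with bounded derivatives. So the bracket in (8) has scaled derivatives $O(1+|\xi|)$ of every positive order. By the chain rule, for large $m$,
$$|\partial_m^\alpha\bar U_y|\le C\eta,\qquad1\le|\alpha|\le q+1.$$
Also, $1-\zeta(\eta W)\le C\eta|W|$. Wherever $\sum_j\chi_j=1$, this gives $\eta\le1-\bar U_y\le C\eta(1+|z|)$.

The difference $U_y-\bar U_y$ tends to zero and has bounded scaled derivatives of order $q+1$. By interpolation on balls of radius $m^{-1/2}$, its scaled derivatives up to order $q$ tend to zero, uniformly in $y$ and on compact subsets of $O$.

Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to one on $\Theta$ and supported where $\sum_j\chi_j=1$. Put $w_y=\chi(1-U_y)+(1-\chi)\eta$. Then $w_y=1-U_y$ on $\Theta$. For large $m$, on all of $\Delta_k$,
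$$\eta/2\le w_y\le\min\{1,C\eta(1+|z|)\},\qquad|\partial_m^\alpha w_y|\le Cw_y\quad(|\alpha|\le q).\tag{9}$$
In particular, Stage 1 never gives any output too much probability.

**Step 4: the proposal.** Given heads, Stage 2 proposes $y$ with probability $\mathrm{Mult}_m(y;F(\theta))H_y(\theta)$. In terms of the counts $m_i=my_i$,
$$H_y(\theta)=\frac1{\ell(\ell+1)}\sum_{i\ne i':\,m_i\ge s}\frac{m_i!\,m_{i'}!}{(m_i-s)!\,(m_{i'}+s)!}\left(\frac{F_{i'}(\theta)}{F_i(\theta)}\right)^s.$$
We claim that on $\Delta_k$,
$$H_y\ge c(1+|z|),\qquad|\partial_m^\alpha H_y|\le CH_y\quad(|\alpha|\le q).\tag{10}$$

The derivative bound holds term by term, because $s\le2\sqrt m$ and $\log F_i$ has bounded derivatives. For the lower bound, choose $i\ne i'$ with $y_i-F_i\ge c|z|/\sqrt m$ and $y_{i'}\le F_{i'}$. For large $m$ we have $m_i\ge s$, and the corresponding term is at least
$$\left(\frac{(m_i-s)F_{i'}}{(m_{i'}+s)F_i}\right)^s\ge\left(\frac{1+c|z|/\sqrt m-C/\sqrt m}{1+C/\sqrt m}\right)^s\ge c'(1+|z|).$$
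The last step is Bernoulli's inequality.

**Step 5: exactness and cost.** Define
$$a_y=\frac{(1-\omega)\,w_y}{C_1\eta H_y},\qquad a'_y=\frac{\omega\,w_y}{C_1\eta}.\tag{11}$$
By (9) and (10), a constant $C_1$ independent of $\eta$ makes $a_y\le1/2$. For large $m$ also $a'_y\le1/2$. If $\gamma=\infty$, then $a'_y=0$ and needs no coin. Otherwise both functions, and in every case $a_y$, satisfy Lemma A.1 with $L=C\sqrt m$. So the cost of one trial has $L^\beta$ norm at most $Cm$.

Let $\theta\in\Theta$. One trial accepts $y$ with probability
$$\tfrac12\,\mathrm{Mult}_m(y;F(\theta))H_ya_y+\tfrac12J(y)a'_y=\frac{w_yT_\theta(y)}{2C_1\eta}.$$
Stage 2 is entered with probability $f=\sum_yw_yT_\theta(y)\ge\eta/2$. It then returns $y$ with probability $w_yT_\theta(y)/f$. The total probability of $y$ is $(U_y+w_y)T_\theta(y)=T_\theta(y)$. The law in (3) is exchangeable, so the output has exactly that law.

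Each trial succeeds with probability $f/(2C_1\eta)$. The unconditional expected number of trials is therefore $2C_1\eta$. By Wald's identity,
$$\mathbb E_\theta N\le\delta m+m\sum_jb_j(\theta)r_j+2+C\eta m\le\big(R_\gamma(\theta)+2\delta+C\eta+o(1)\big)m.$$
Choose $\eta$ with $C\eta\le\delta$, and replace $\delta$ by $\delta/4$.

Finally, each trial succeeds with probability at least $1/(4C_1)$. The cost of a trial is independent of the event that it is reached. Minkowski's inequality then gives $\mathbb E_\theta N^\beta\le Cm^\beta$. ∎

### B.5 Theorem 4.2(b) Proof

We may assume $\mathbb E_\theta N<\infty$. Wald's identity for the stopped log-likelihood ratio, followed by data processing, gives
$$\mathbb E_\theta N\cdot\mathrm{KL}(\theta\|\theta')\ge\mathrm{KL}(\mathcal L_\theta\|\mathcal L_{\theta'}),\qquad\theta'\in\Theta.\tag{12}$$
For an exact sampler the right side is $m\,\mathrm{KL}(F(\theta)\|F(\theta'))$. This proves the first claim.

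Suppose the error is at most $e^{-\gamma m}$. Let $A$ be the event that the output type is within $m^{-1/4}$ of $F(\theta)$. Then $\mathcal L_\theta(A)\to1$, while the method of types gives
$$\mathcal L_{\theta'}(A)\le e^{-m\,\mathrm{KL}(F(\theta)\|F(\theta'))+o(m)}+e^{-\gamma m}.$$
The right side of (12) is at least $\mathcal L_\theta(A)\log(1/\mathcal L_{\theta'}(A))-\log2$. Let $m\to\infty$ and take the supremum over $\theta'$.

Suppose the error only tends to zero. For $v\in T_\theta M$, choose $\theta_m\in\Theta$ with $\sqrt m\,(\theta_m-\theta)\to v$. Center the output type at $F(\theta)$ and multiply it by $\sqrt m$. It converges to $N(0,\Sigma(F(\theta)))$ under $\theta$, and to $N(F'(\theta)v,\Sigma(F(\theta)))$ under $\theta_m$. Lower semicontinuity of the divergence gives
$$\liminf\mathrm{KL}(\mathcal L_\theta\|\mathcal L_{\theta_m})\ge\tfrac12I_{F(\theta)}(F'(\theta)v).$$
Since $m\,\mathrm{KL}(\theta\|\theta_m)\to I_\theta(v)/2$, the last claim follows from (12). ∎

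### B.6 Proofs of the Pricing Results

**Theorem 4.3.** Equation (1) has the affine inverse
$$P(x,d,y)=\big(\theta(x,d,y)-\bar\pi\,\theta(x,y)\big)/\kappa.\tag{13}$$
So the positive portfolios correspond to an open set $M$ of positive laws, on which $\theta_P\mapsto Q_P$ is smooth and positive. Apply Theorem 4.2 with $\gamma=\infty$, letting $\delta\to0$ slowly with $m$. Use the slow sampler for the remaining small $m$. The law $Q_P$ depends only on $\nu$ and the margins of $G$, which gives the last statement. ∎

**Corollary 4.4.** Let $F(\theta_P)$ be the Bernoulli law with mean $h=h^*(x)\in(0,1)$. Put $\hat D_d=(\mathbf 1\{S=d\}-\bar\pi)/\kappa$. By (13),
$$h=\sum_dP^*(d)\,\frac{\mathbb E[\mathbf 1\{X=x\}Y\hat D_d]}{\mathbb E[\mathbf 1\{X=x\}\hat D_d]}.$$
Differentiation gives $\nabla h^\top\Sigma(\theta)\nabla h=V_x(P)$, so $R_0=V_x(P)/(h(1-h))$.

Use Theorem 4.2(a) and (c) with small $\gamma$ and a small slack in the rate. Let $\bar Z$ be the mean of the output bits, and set $\hat h=(\bar Z-\omega/2)/(1-\omega)$. By (3), its law depends only on $h$ and its mean is $h$. Also $m\operatorname{Var}\hat h\to h(1-h)$ uniformly. Multiply by the bound on $\mathbb EN$. ∎

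**Corollary 4.5.** Put $b=\lceil\sqrt m\rceil$. By Theorem 4.2 with small $\gamma$, a block of $b$ outputs has mean cost at most $(\max R_0+\delta/2)b$, and the $4\beta$-th moment of its cost is $O(b^{4\beta})$. Run $b$ independent blocks and keep $m$ outputs. If the cap is reached, return an arbitrary word.

The Marcinkiewicz–Zygmund inequality bounds the $4\beta$-th central moment of the total cost by $O(m^{3\beta})$. So the cap is reached with probability $O(m^{-\beta})$. The components $J_b$ add at most $be^{-\gamma b}$ to the error. ∎

**Theorem 4.6.** The observed law is positive because $\bar\pi>0$. The quantity $\theta(s\mid x)=\bar\pi+\kappa\,e(s\mid x)$ has a unique maximum, at $(x,s)=(x_0,d_0)$, where it equals $\pi$. Different anchors therefore give laws in disjoint open sets.

On each such set, put $\pi=\theta(d_0\mid x_0)$ and $P(x_0,d_0,y)=\theta(x_0,y)$, and use (13) for $x\ne x_0$. These formulas give a smooth left inverse of the parametrization, which is therefore an embedding. The law $Q_P$ is smooth and positive on its image, so Definition 3.4 applies. ∎

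**Proposition 5.1.** Let the subscript $x$ denote conditioning on $X=x$, and let primes refer to another portfolio in $\mathcal P$. The identity $e(\nu-\nu')=(e\nu-e'\nu')+(e'-e)\nu'$ and (13) give
$$\|Q_x-Q'_x\|_1\le2\rho_{\max}\|P_x-P'_x\|_1\le\frac{4\rho_{\max}}\kappa\|\theta_x-\theta'_x\|_1.$$
Since $Q'_x\ge\lambda$, the chi-square bound and Pinsker's inequality give
$$\mathrm{KL}(Q_x\|Q'_x)\le\frac{\|Q_x-Q'_x\|_1^2}{2\lambda}\le\frac{16\rho_{\max}^2}{\kappa^2\lambda}\,\mathrm{KL}(\theta_x\|\theta'_x).$$
The constant is at least one, so the chain rule in $X$ proves the upper bound.

For the lower bound, $R_0$ is the largest eigenvalue of $\Sigma(F)^{-1}F'\Sigma F'^\top$. It is therefore at least the ratio of the delta-method variances of $h^*(x)$ under $\theta_P$ and under $Q_P$:
$$R_0(P)\ge\frac{p(x)V_x(P)}{\operatorname{Var}_{Q_P}(Y\mid x)}\ge4p(x)V_x(P).$$
For $K=2$ we have $\hat D_2=1-\hat D_1$ and $\operatorname{Var}(\hat D_1\mid X,D,Y)=1/(4\sinh^2(\epsilon/2))$. Keeping only this conditional variance in $V_x(P)$ gives the stated bound. ∎
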